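# The Limit Law of the Weighted Kernel Two-Sample Test from One Random Test Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel two-sample tests can be corrected for selection bias by weighting the observations. The main theorem of Bellot and van der Schaar states that the weighted statistic is asymptotically a mixture of $\chi^2$ variables under the null and Gaussian under the alternative. We give a short proof from the one-dimensional central limit theorem. The two samples are compared on a single Gaussian random function, and the law of the resulting number is computed twice, given the data and given the function. The proof needs only second moments of the summands of the statistic. It allows unequal sample sizes and weights in both groups, and it makes no diagonalizability assumption on the weights.

## 1 Introduction

A two-sample test needs a reference distribution: one must know how large its statistic can be by chance before acting on it. For tests based on the maximum mean discrepancy (MMD), this distribution is in the limit an infinite weighted sum of $\chi^2$ variables [4]. Bellot and van der Schaar [1] introduced a weighted statistic, the WMMD, for groups that differ in their confounders. Their Theorem 1 gives its limits, by way of an approximate eigendecomposition of the weight matrix and limit theory for quadratic forms and $U$-statistics.

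An example suggests a more direct route. Suppose an analyst compares two groups of patients by giving each outcome $y$ a score $f(y)$ and taking the difference of the weighted average scores. Suppose also that she draws $f$ from a centred Gaussian process with covariance $k$. Someone who knows the data but not $f$ sees a Gaussian difference, whose variance is the squared distance between the two embedded samples. Someone who knows $f$ but not the data sees a difference of averages. Under the null this is nearly Gaussian, with a variance that is a quadratic form in $f$. Both describe the same number, so the two random variances must have nearly the same law. A quadratic form in a Gaussian process is a $\chi^2$ mixture.

**Contributions.** We turn this observation into a proof of both parts of Theorem 1 of [1]. When the weighted features have a square-integrable norm, the proof consists of one algebraic identity and the two conditionings above. This case includes the Gaussian kernel of [1] with square-integrable weights. A short clipping argument then covers every square-integrable weighted kernel. At no point do we expand the kernel in eigenfunctions, use a central limit theorem for vectors, or quote a limit theorem for $U$-statistics or quadratic forms.

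## 2 Background

Let $T\in\{0,1\}$ be a group label, $X$ the confounders, $Y^0,Y^1$ the potential outcomes and $Y=Y^T$ the observed outcome. Write $e(x)=\Pr(T=1\mid X=x)$ and $p=\Pr(T=1)$. As in [1], assume that $0<e<1$ and that $(Y^0,Y^1)$ is independent of $T$ given $X$.

We observe two independent i.i.d. samples: $(X_i,Y_i)_{i\le n}$ from the group $T=1$ and $(X'_j,Y'_j)_{j\le m}$ from the group $T=0$. Limits are taken as $n,m\to\infty$ with $n/m\to\rho\in[0,\infty)$. Data consisting of i.i.d. triples $(X,Y,T)$ are covered by conditioning on the labels, since then $n/m\to p/(1-p)$ almost surely.

Weight functions $w$ on the first sample and $v$ on the second carry both groups to a common target population. Two choices are

$$
w=\frac{p}{1-p}\cdot\frac{1-e}{e},\quad v=1
\qquad\text{and}\qquad
w=\frac pe,\quad v=\frac{1-p}{1-e}. \tag{1}
$$

The first is the weighting of [1], scaled to have mean one, and its target is the group $T=0$. The target of the second is the whole population. By Bayes' rule and conditional independence, the weighted outcome laws are the laws of $Y^1$ and $Y^0$ in the target. The null $\mathcal H_0$ says that these laws agree, and the alternative $\mathcal H_1$ that they differ.

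### 2.1 Preliminaries on Limit Theorems

Bars denote sample averages. Besides the law of large numbers and basic measure theory, we use two textbook facts about real random variables [2].

* **Central limit theorem.** If $(\alpha_i)$ and $(\beta_j)$ are independent i.i.d. samples with mean zero and finite variances, then $\sqrt n(\bar\alpha-\bar\beta)\xrightarrow{d}\mathcal N(0,\operatorname{Var}\alpha_1+\rho\operatorname{Var}\beta_1)$. This is the usual theorem applied to each sample.
* **Continuity theorems.** If $\mathbb Ee^{itV_n}\to\mathbb Ee^{itV}$ for all real $t$, then $V_n\xrightarrow{d}V$. The same conclusion holds if $V_n,V\ge0$ and $\mathbb Ee^{-sV_n}\to\mathbb Ee^{-sV}$ for all $s>0$.

## 3 The Weighted Statistic

Let $k$ be a positive definite kernel. As usual, we take $k$ to be measurable and its reproducing kernel Hilbert space $\mathcal H_k$ to be separable. Define the weighted features

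$$
A_i=w(X_i)\,k(Y_i,\cdot),\qquad B_j=v(X'_j)\,k(Y'_j,\cdot),
$$

so that, for example, $\langle A_i,A_j\rangle=w(X_i)w(X_j)k(Y_i,Y_j)$. The statistic is $\widehat{\mathrm{WMMD}}^2=U(A,B)$, where

$$
U(a,b):=\frac{\sum_{i\ne j}\langle a_i,a_j\rangle}{n(n-1)}+\frac{\sum_{i\ne j}\langle b_i,b_j\rangle}{m(m-1)}-\frac{2\sum_{i,j}\langle a_i,b_j\rangle}{nm}. \tag{2}
$$

Our only moment assumption is that its summands are square integrable:

$$
\mathbb E\langle A_1,A_2\rangle^2+\mathbb E\langle B_1,B_2\rangle^2+\mathbb E\langle A_1,B_1\rangle^2<\infty. \tag{3}
$$

This is enough for the population quantities to exist.

**Proposition 1** (Means and covariances). *Under (3), there are $\mu_A\in\mathcal H_k$ and a positive self-adjoint Hilbert–Schmidt operator $C_A$ such that, for all $f\in\mathcal H_k$,*

$$
\mathbb E\langle A_1,f\rangle=\langle\mu_A,f\rangle,\qquad \operatorname{Var}\langle A_1,f\rangle=\langle f,C_Af\rangle .
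$$

*The covariance operator of $A_1\mathbf 1\{\|A_1\|\le\tau\}$ converges to $C_A$ in Hilbert–Schmidt norm as $\tau\to\infty$. The same holds for $B_1$.*

*Proof.* See Supplement A.1. When $\mathbb E\|A_1\|^2<\infty$, these are the ordinary mean and covariance.

Put $\Delta=\mu_A-\mu_B$ and $C=C_A+\rho C_B$. The expectation of the statistic is $\mathrm{WMMD}^2=\|\Delta\|^2$. With either weighting in (1), $\mathcal H_0$ implies $\Delta=0$.

### 3.1 Limits under the two hypotheses

Let $(\lambda_r)$ be the eigenvalues of $C$, and let $(Z_r)$ be independent standard normal variables.

**Theorem 1** (Limit laws of the WMMD). *Let $w$ and $v$ be any measurable weight functions for which (3) holds.*

1. *If $\Delta=0$, and in particular under $\mathcal H_0$,*
$$
n\,\widehat{\mathrm{WMMD}}^2\xrightarrow{d}\sum_r\lambda_r(Z_r^2-1),
$$
*where the series converges in $L^2$.*
2. *For every $\Delta$, and in particular under $\mathcal H_1$,*
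$$
n^{1/2}\big(\widehat{\mathrm{WMMD}}^2-\mathrm{WMMD}^2\big)\xrightarrow{d}\mathcal N\big(0,\,4\langle\Delta,C\Delta\rangle\big).
$$

A normal law of variance zero is the point mass at zero. The proof is in Supplement A.2, where the $Z_r$ appear as the coefficients of the random test function.

### 3.2 Matching the original statement

The theorem in [1] assumes finite second moments of $k$ and approximate diagonalizability of the matrix $W_{ij}=w(X_i)w(X_j)$. The precise conditions and the constants in the limits are deferred to a supplement that we could not consult. We therefore derive all constants here, and our account of the original proof rests on the main text.

We read the moment assumption as (3). Section 5.2 shows that unweighted moments would not suffice. For a bounded kernel and $v=1$, condition (3) holds whenever $\mathbb Ew(X_1)^2<\infty$. By the strong law, this says exactly that $n^{-1}\sum_iw(X_i)^2$, the top eigenvalue of the rank-one matrix $W/n$, has a finite limit. Nothing else about $W$ is needed.

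The proof uses only that the $A_i$ and $B_j$ are independent i.i.d. samples of vectors satisfying (3). It therefore also covers the two other normalizations that appear in [1].

* For the paired statistic with $n=m$, apply it to the samples $A_i-B_i$ and $0$. The limits are those above with $\rho=1$.
* For the unnormalized sums over $N$ i.i.d. triples with $w=(1-e)/e$, divide by $N(N-1)$. Then apply it to the samples $\big(T_iw(X_i)-(1-T_i)\big)k(Y_i,\cdot)$ and $0$.

## 4 Relationships to Other Proofs

There are two established routes to limits of this kind.

The *spectral* route [9, Section 5.5.2] expands the centred kernel in eigenfunctions and applies the multivariate central limit theorem to finitely many of them. It then bounds the discarded part of both the statistic and the limit, and exchanges two limits. Gretton et al. [4, Theorem 12] follow it for the MMD, and Wei, Jalali and Sutherland [10] extend it to multi-sample $U$-statistics with general sample sizes. The argument of [1] also decomposes the weight matrix.

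The *Hilbert space* route proves weak convergence of the embedded difference of means and then takes its squared norm. Fernández and Rivera [3] develop it to simplify the analysis of kernel tests, and theirs is the closest work in aim. They combine central limit theorems for fixed test functions with a uniform tail condition on finite-dimensional projections. Quoting the Hilbert space central limit theorem shortens this route, but only by moving the tail argument into the citation. The route also requires $\mathbb E\|A_1\|^2<\infty$, which (3) does not imply. For instance, take $w=1$, $\Pr(Y_1=r)=2^{-r}$ for $r\ge1$, and $k(r,s)=\mathbf 1\{r=s\}2^r/r$. Then $\mathbb E\langle A_1,A_2\rangle^2=\sum r^{-2}$ is finite, while $\mathbb E\|A_1\|^2=\sum r^{-1}$ is not.

Both routes approximate the statistic in finite dimensions, uniformly in $n$, even for the Gaussian kernel. In our proof, bounded convergence over the random test function replaces that whole stage. For square-integrable features, which is the setting of the MMD results in [3, 10], the statistic is never approximated. Outside that setting we use one approximation, by bounded features, controlled by a standard variance bound.

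**Related work.** The ingredients are classical. Writing $e^{-\|a\|^2/2}$ as a Gaussian average of $e^{i\langle a,z\rangle}$ is a device used by Schoenberg [8] and known in physics as the Hubbard–Stratonovich transformation. It is standard in proofs of the Sazonov–Minlos theorems. As we recall, auxiliary Gaussian sequences also appear in the work of Nagaev and Chebotarev on norms of sums in Hilbert space [7]. The interpretation of the MMD as a root mean square over Gaussian process test functions is in Kanagawa et al. [6, Proposition 6.1]. The splitting (5) below and the orthogonality in Step 3 are due to Hoeffding [5]. Our contribution is to combine these into a proof of Theorem 1 by two conditionings, which we have not seen elsewhere.

## 5 Examples

Two examples explain how the hypotheses have to be read.

### 5.1 Which population does the null refer to?

Let $X$ be uniform on $\{0,1\}$, with $Y^1=X$, $Y^0=1-X$, $e(1)=3/4$ and $e(0)=1/4$. The potential outcomes have the same law in the whole population. In the group $T=0$, however, they are Bernoulli with parameters $1/4$ and $3/4$. With the Gaussian kernel, the first weighting in (1) gives $\mathrm{WMMD}^2=(1-k(0,1))/2>0$, so $n\,\widehat{\mathrm{WMMD}}^2$ diverges by part 2.

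The null must therefore refer to the target of the weights. Equality in the whole population is covered by the second weighting in (1). Equality given $X$, as in the synthetic experiments of [1], is covered by both.

### 5.2 What if the moments are not weighted?

Let $X$ have densities $4x^{-5}$ and $3x^{-4}$ on $[1,\infty)$ in groups $1$ and $0$, so that $w(x)=3x/4$ and $v=1$. Take $Y^1=X$, $Y^0=0$ and $k(y,y')=yy'$. The kernel and the weight are each square integrable. However, $A_i=3X_i^2/4$ has mean $3/2$ and infinite variance, while $B_j=0$.

Since $\mathbb EA_1^{3/2}<\infty$, we have $\sum A_i^2\le(\sum A_i^{3/2})^{4/3}=O(n^{4/3})$ almost surely. Identity (4) below then gives

$$
\sqrt n\big(\widehat{\mathrm{WMMD}}^2-\mathrm{WMMD}^2\big)=(\bar A+\tfrac32)\sqrt n(\bar A-\tfrac32)+o(1).
$$

This has no limit law, because a centred i.i.d. sum divided by $\sqrt n$ converges in distribution only when the variance is finite. For unbounded kernels, the moment assumption must thus include the weights.

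## 6 Conclusions

Both limit laws of the WMMD follow from the scalar central limit theorem. Under the alternative it is applied to the fixed test function $\Delta$, and under the null to a Gaussian random one. The weights enter the limits only through $\Delta$ and $C$. As in Theorem 1 of [1], they are fixed functions of the random confounders. The separate results of [1] on estimated weights are not treated here.

## Supplement A: Proofs

If $\mathbb E\|A_1\|^2+\mathbb E\|B_1\|^2<\infty$, then Steps 1 and 2 of A.2 are the entire proof of Theorem 1.

### A.1 Proof of Proposition 1

Write $A_i^\tau=A_i\mathbf 1\{\|A_i\|\le\tau\}$. For $\tau<\tau'$, the vectors $D_i=A_i^{\tau'}-A_i^\tau$ are bounded, and $D_1\otimes D_1=A_1^{\tau'}\otimes A_1^{\tau'}-A_1^\tau\otimes A_1^\tau$. By independence,

$$
\|\mathbb ED_1\|^2=\mathbb E\langle D_1,D_2\rangle,\qquad
\|\mathbb E[D_1\otimes D_1]\|_{\rm HS}^2=\mathbb E\langle D_1,D_2\rangle^2 .
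$$

Since $|\langle D_1,D_2\rangle|\le|\langle A_1,A_2\rangle|\mathbf 1\{\|A_1\|>\tau\}$, both quantities tend to zero as $\tau\to\infty$, uniformly in $\tau'$. Hence $\mathbb EA_1^\tau$ has a limit $\mu_A$, and $\mathbb E[A_1^\tau\otimes A_1^\tau]$ has a Hilbert–Schmidt limit $\Sigma$. Monotone convergence gives $\mathbb E\langle A_1,f\rangle^2=\langle f,\Sigma f\rangle<\infty$. Dominated convergence then gives $\mathbb E\langle A_1,f\rangle=\langle\mu_A,f\rangle$. Take $C_A=\Sigma-\mu_A\otimes\mu_A$. ∎

### A.2 Proof of Theorem 1

Take $Z=(Z_r)$ independent of the data, and fix an orthonormal basis $(\phi_r)$ of $\mathcal H_k$. For a self-adjoint Hilbert–Schmidt operator $M$ with entries $M_{rs}$ in this basis, put

$$
L(M)=\sum_{r,s}M_{rs}\big(Z_rZ_s-\mathbf 1\{r=s\}\big).
$$

The variables $Z_r^2-1$ and $Z_rZ_s$ ($r<s$) are orthogonal, with variances $2$ and $1$. So the series converges in $L^2$, and $\mathbb EL(M)^2=2\|M\|_{\rm HS}^2$. Everything below holds in any basis. In an eigenbasis of $C$, the variable $L(C)$ is the series in part 1.

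**Step 1: an identity.** Let $s_a^2=\frac1{n-1}\sum_i\|a_i-\bar a\|^2$, and define $s_b^2$ likewise. Substituting $\sum_{i\ne j}\langle a_i,a_j\rangle=n^2\|\bar a\|^2-\sum_i\|a_i\|^2$ and its analogue for $b$ into (2) gives

$$
U(a,b)=\|\bar a-\bar b\|^2-\frac{s_a^2}n-\frac{s_b^2}m. \tag{4}
$$

Set $\xi_i=A_i-\mu_A$, $\eta_j=B_j-\mu_B$, $S=\sqrt n(\bar\xi-\bar\eta)$ and $Q=nU(\xi,\eta)$. Sample variances are unchanged by shifts, so (4) yields

$$
\widehat{\mathrm{WMMD}}^2=\|\Delta\|^2+\frac2{\sqrt n}\langle\Delta,S\rangle+\frac Qn. \tag{5}
$$

The central limit theorem gives $\langle\Delta,S\rangle\xrightarrow{d}\mathcal N(0,\langle\Delta,C\Delta\rangle)$. Both parts of the theorem therefore follow from (5) once we prove that

$$
Q\xrightarrow{d}L(C). \tag{6}
$$

**Step 2: conditioning in two ways.** Suppose that $\operatorname{tr}C_A=\mathbb E\|\xi_1\|^2$ and $\operatorname{tr}C_B=\mathbb E\|\eta_1\|^2$ are finite. Define

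$$
G(a)=\sum_rZ_r\langle a,\phi_r\rangle,
$$

with the value zero if the series diverges. For each fixed $a$, it converges almost surely and in $L^2$ to a $\mathcal N(0,\|a\|^2)$ variable. By Fubini's theorem, almost surely

$$
G(S)=\sqrt n\Big(\frac1n\sum_iG(\xi_i)-\frac1m\sum_jG(\eta_j)\Big).
$$

*Given the data*, $G(S)$ is exactly $\mathcal N(0,\|S\|^2)$.

*Given $Z$*, the $G(\xi_i)$ and $G(\eta_j)$ are two independent i.i.d. real samples. The $R$-th partial sum of $G(\xi_1)$ has conditional mean $0$ and conditional second moment $\sum_{r,s\le R}(C_A)_{rs}Z_rZ_s$. The partial sums converge in $L^2$ because $\mathbb E\|\xi_1\|^2<\infty$, so these conditional moments converge in $L^1$. Thus $G(\xi_1)$ has conditional mean $0$ and finite conditional variance $L(C_A)+\operatorname{tr}C_A$. The same holds for $G(\eta_1)$ with $C_B$. For almost every $Z$, the central limit theorem now shows that the conditional law of $G(S)$ tends to $\mathcal N(0,V)$, where $V=L(C)+\operatorname{tr}C\ge0$.

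Compute the characteristic function of $G(S)$ in both ways. By bounded convergence, for every real $t$,

$$
\mathbb E\,e^{-t^2\|S\|^2/2}\;=\;\mathbb E\,e^{itG(S)}\;\longrightarrow\;\mathbb E\,e^{-t^2V/2}.
$$

The outer terms are Laplace transforms, so $\|S\|^2\xrightarrow{d}V$.

By the law of large numbers and $\mathbb E\|\bar\xi\|^2=\operatorname{tr}C_A/n$, we have $s_\xi^2=\frac n{n-1}\big(\frac1n\sum_i\|\xi_i\|^2-\|\bar\xi\|^2\big)\to\operatorname{tr}C_A$ in probability. Likewise $s_\eta^2\to\operatorname{tr}C_B$. Hence, by (4),

$$
Q=\|S\|^2-s_\xi^2-\tfrac nm s_\eta^2\;\xrightarrow{d}\;V-\operatorname{tr}C=L(C).
$$

**Step 3: clipping.** Now assume only (3). Replace each feature $F$ by $F^\tau=F\mathbf 1\{\|F\|\le\tau\}$. Let $Q^\tau$ and $C^\tau$ be the resulting versions of $Q$ and $C$, with the clipped features centred at their own means. Step 2 gives $Q^\tau\xrightarrow{d}L(C^\tau)$.

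For two distinct observations with features $F,F'$, let

$$
h=\langle F,F'\rangle-\langle F^\tau,F'^\tau\rangle=\langle F,F'\rangle\,\mathbf 1\{\max(\|F\|,\|F'\|)>\tau\}.
$$

Let $\varepsilon_\tau^2$ be the largest value of $\mathbb Eh^2$ over the three types of pair. By (3), $\varepsilon_\tau\to0$.

Up to its coefficient in (2), the contribution of this pair to $(Q-Q^\tau)/n$ is

$$
h-\mathbb E[h\mid F]-\mathbb E[h\mid F']+\mathbb Eh .
$$

This is an orthogonal projection of $h$, so its second moment is at most $\varepsilon_\tau^2$. It has mean zero given either feature, so the contributions of different unordered pairs are orthogonal. Summing the squared coefficients,

$$
\mathbb E(Q-Q^\tau)^2\le n^2\Big(\frac2{n(n-1)}+\frac2{m(m-1)}+\frac4{nm}\Big)\varepsilon_\tau^2\longrightarrow2(1+\rho)^2\varepsilon_\tau^2 .
$$

Compare $Q$ with $Q^\tau$, then $Q^\tau$ with $L(C^\tau)$, and then $L(C^\tau)$ with $L(C)$. Since $|e^{itx}-e^{ity}|\le|t||x-y|$,

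$$
\limsup_{n,m}\big|\mathbb Ee^{itQ}-\mathbb Ee^{itL(C)}\big|\le\sqrt2\,|t|\,\big((1+\rho)\varepsilon_\tau+\|C^\tau-C\|_{\rm HS}\big).
$$

By Proposition 1, the right side tends to zero as $\tau\to\infty$. This proves (6), and with it the theorem. ∎
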